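# Necessary and Sufficient Conditions for the Convergence of a Robust State Estimator with Ergodic Plant Variations and Measurement Droppings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence is studied for Zhou's sensitivity penalization based state estimator with random measurement droppings. The plant model, the design parameter and the droppings may form any jointly stationary ergodic process with finite logarithmic moments. It is proved that the empirical distribution of the pseudo-covariance matrix converges almost surely to one limit from all positive definite initial values if and only if an almost sure detectability condition holds. Neither controllability nor invertibility is required. Under detectability, convergence is exponential exactly when no unreachable direction has Lyapunov exponent zero, and it extends to all singular initial values exactly when none has a positive exponent. In the exponential case, the actual estimation error is analyzed for bounded i.i.d. parametric errors. It has a stationary limit independent of the initial conditions if the uncertain part of the plant has a negative Lyapunov exponent. This condition is also necessary when the output matrix is exactly known or the nominal output is reachable.

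## I. Introduction

An estimator that works over a network has to cope with lost measurements and with an inexact plant model. Losses make its gain random, so its steady state, if there is one, is a probability distribution. It is therefore important to know exactly when this distribution exists and is independent of the initialization.

For exact time invariant models, this question has been studied extensively since [4]. Convergence of the Kalman filter covariance to a stationary distribution was obtained by contraction arguments in [5], by monotonicity arguments for Bernoulli losses in [6], and for Markovian losses in [7].

For inexact models, Zhou [1] derived a robust state estimator with intermittent observations (RSEIO). His main result, [1, Theorem 5], gives convergence of its pseudo-covariance matrix (PCM) under four kinds of hypotheses. The nominal model is time invariant, three system matrices are invertible, certain modified matrix pairs are observable and controllable, and the channel is Bernoulli or Markovian. An exponential rate under similar hypotheses is given in [2]. These conditions are only sufficient. They also concern the PCM alone, whose relation to the actual error is left open in [1]. Without droppings, error bounds for stable plants appear in [3].

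Two other lines of work are close to ours. For constant coefficients, Riccati equations without stabilizability are well understood [8], [9], and filter stability has recently been characterized through the underlying least squares problem [10]. For stationary random coefficients, Bougerol proved convergence under invertibility, weak observability and weak controllability [11]. He also related the Riccati equation to almost sure stabilizability [12], a property dual to detectability. Time varying models with no process noise are treated in [13], with invertible dynamics and an additional hypothesis on neutral modes.

In this paper, all four kinds of hypotheses in [1, Theorem 5] are relaxed. For stationary ergodic plants and channels with logarithmic moments, a single detectability condition is shown to be necessary and sufficient (Theorem 2). The kernel of the limit, the forgetting exponent and the role of singular initial values are then determined (Theorem 3). These results include the Kalman filter with ergodic coefficients and process noise of any rank. Finally, when the PCM converges exponentially and the parametric errors are i.i.d. and bounded, the convergence is extended to the actual estimation error. The criterion is exact under a nondegeneracy condition on the output (Theorem 4).

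Strict contraction, on which [1], [5] and [11] rely, can fail in this generality. It is replaced by a weak compactness argument for trajectories of finite energy (Theorem 1).

Section II describes the estimator. Section III states the results, Section IV gives two examples, and Section V concludes. The longer proofs are collected in the appendix.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_W^2=x^TWx$, $X^+$ is the pseudo-inverse, $\mathbb B$ is the closed unit ball, and $\mathrm{col}\{\cdot\}$ stacks its arguments. For $P,Q>0$, the Riemannian distance $\delta(P,Q)$ is the Euclidean norm of the vector of logarithms of the eigenvalues of $PQ^{-1}$. "Almost surely" is abbreviated to a.s.

## II. The Estimation Procedure

As in [1], the plant is
$$x_{t+1}=A_t(\varepsilon_t)x_t+B_t(\varepsilon_t)w_t,\qquad y_t=\gamma_tC_t(\varepsilon_t)x_t+v_t. \tag{1}$$
Here $x_t\in\mathbb R^n$, $\varepsilon_t$ is an unknown parametric error, and $\gamma_t\in\{0,1\}$ is a known arrival indicator. The noises have covariances $Q_t>0$ and $R_t>0$. Write $A_t,B_t,C_t$ for the nominal matrices, obtained at $\varepsilon=0$. With $\partial_k$ the derivative in the $k$-th component of $\varepsilon$ at $0$, the sensitivity matrices are
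$$[S_t\;\;T_t]=\mathrm{col}_k\left\{\begin{bmatrix}C_{t+1}\partial_kA_t&C_{t+1}\partial_kB_t\\(\partial_kC_{t+1})A_t&(\partial_kC_{t+1})B_t\end{bmatrix}\right\}.$$

Given the estimate $\hat x_t$, the PCM $P_t$ and a design parameter $\lambda_t\ge0$, RSEIO minimizes
$$\|x-\hat x_t\|^2_{P_t^{-1}}+\|w\|^2_{Q_t^{-1}}+\gamma_{t+1}\Big(\|y_{t+1}-C_{t+1}(A_tx+B_tw)\|^2_{R_{t+1}^{-1}}+\lambda_t\|S_tx+T_tw\|^2\Big) \tag{2}$$
and sets $\hat x_{t+1}=A_tx+B_tw$ at the minimizer. The choice $\lambda_t\equiv0$ gives the Kalman filter.

To write the solution without inverting a system matrix, put $G_t=B_tQ_t^{1/2}$ and
$$[H_t\;\;D_t]=\gamma_{t+1}\begin{bmatrix}R_{t+1}^{-1/2}C_{t+1}A_t&R_{t+1}^{-1/2}C_{t+1}G_t\\ \sqrt{\lambda_t}\,S_t&\sqrt{\lambda_t}\,T_tQ_t^{1/2}\end{bmatrix}.$$
For $P\ge0$, let $\bar A=[A_tP^{1/2}\;\;G_t]$ and $\bar H=[H_tP^{1/2}\;\;D_t]$, and define
$$N_t(P)=I+\bar H\bar H^T,\qquad K_t(P)=\bar A\bar H^TN_t(P)^{-1},\qquad F_t(P)=A_t-K_t(P)H_t,$$
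$$f_t(P)=\bar A(I+\bar H^T\bar H)^{-1}\bar A^T=A_tPA_t^T+G_tG_t^T-K_t(P)N_t(P)K_t(P)^T. \tag{3}$$
Solving (2) gives
$$P_{t+1}=f_t(P_t),\qquad \hat x_{t+1}=F_t(P_t)\hat x_t+L_{t+1}y_{t+1},\qquad L_t=\gamma_tP_tC_t^TR_t^{-1}. \tag{4}$$
The first expression in (3) is the formula for the PCM in the proof of [1, Theorem 2], written so that singular $P$ is allowed. The first block column of $K_t(P_t)$ is $L_{t+1}R_{t+1}^{1/2}$.

Let $P_{t,s}(X)$ be the solution at time $t$ started from $X$ at time $s$. Put $P_t(X)=P_{t,0}(X)$ and $\Phi_{t,s}=A_{t-1}\cdots A_s$.

**Assumption 1.** The data $(A_t,B_t,C_t,Q_t,R_t,S_t,T_t,\lambda_t,\gamma_t)_{t\in\mathbb Z}$ are stationary and ergodic, and $\mathbf E\log^+(\|A_0\|+\|G_0\|+\|H_0\|)<\infty$.

The plant, the design parameter and the channel may depend on each other. No mixing condition is imposed. The time shift is denoted by $\theta$.

## III. Convergence Analysis of the Estimator

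A random sequence $Z_t$ *converges empirically* to a probability measure $\nu$ if the empirical distribution of $Z_0,\dots,Z_{t-1}$ converges weakly to $\nu$ a.s. This is the sense in which [1, Theorem 5] is proved; see [1, Lemma 3].

A sequence tends to zero *in density* if $\{t\ge0:\|Z_t\|>\eta\}$ has density zero for every $\eta>0$. It is *bounded in density* if the upper density of this set tends to zero as $\eta\to\infty$. A product of sequences of these two kinds tends to zero in density. By Birkhoff's theorem, a stationary ergodic sequence is a.s. bounded in density. If another sequence approaches it in density a.s., that sequence converges empirically to its marginal law.

A stationary sequence is *tempered* if $\log^+\|Z_t\|=o(|t|)$ a.s. as $t\to\pm\infty$. This holds whenever $\log^+\|Z_0\|$ is integrable.

### A. Preliminary Results

A *motion* is a sequence satisfying $z_{t+1}=A_tz_t+G_tu_t$. Its *residual* is
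$$r_t=\mathrm{col}\{u_t,\;H_tz_t+D_tu_t\},$$
and its *energy* is $\sum_t\|r_t\|^2$. Define also
$$\Psi_t(X)=F_{t-1}(P_{t-1}(X))\cdots F_0(X),\qquad O_t(X)=\sum_{s=0}^{t-1}\Psi_s(X)^TH_s^TN_s(P_s(X))^{-1}H_s\Psi_s(X).$$
The first lemma collects classical facts (cf. [14]) in the form needed here.

**Lemma 1.** Let $X,Y\ge0$ and $\Delta=X-Y$.

(i) $P_t(X)^{1/2}\mathbb B$ is the set of end points $z_t$ of motions with $z_0\in\mathrm{range}\,X$ and $z_0^TX^+z_0+\sum_{s=0}^{t-1}\|r_s\|^2\le1$.

(ii) With $K=K_t(X)$, and for every matrix $K'$ of the same size,
$$f_t(X)=F_t(X)X(A_t-K'H_t)^T+(G_t-KD_t)(G_t-K'D_t)^T+KK'^T. \tag{5}$$
Moreover,
$$K_t(X)-K_t(Y)=F_t(X)\Delta H_t^TN_t(Y)^{-1}. \tag{6}$$

(iii) One has
$$P_t(X)-P_t(Y)=\Psi_t(X)\Delta\Psi_t(Y)^T,\qquad \Psi_t(Y)=\Psi_t(X)[I+\Delta O_t(Y)]. \tag{7}$$
If $Y>0$, then $O_t(Y)\le Y^{-1}$.

The two identities in (7) imply
$$P_t(X)-P_t(Y)\ge\Psi_t(X)\Delta\Psi_t(X)^T. \tag{8}$$
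In particular, the recursion is monotone.

Call finite random variables $a_t\ge0$, $t\ge1$, a *submultiplicative family* if $a_{t+s}\le(a_t\circ\theta^s)a_s$ and $\mathbf E\log^+a_1<\infty$. Set $a_0=1$. By Kingman's theorem (see [15]), a.s.
$$\frac1t\log a_t\to\mathrm{ex}(a):=\inf_{k\ge1}\frac1k\mathbf E\log a_k\in[-\infty,\infty).$$
The backward family $a_t\circ\theta^{-t}$ is submultiplicative for $\theta^{-1}$ and has the same exponent.

**Lemma 2.** Let $a$ be a submultiplicative family over an invertible ergodic shift $\theta$.

(i) If $a_t\to0$ in density a.s., then $\mathrm{ex}(a)<0$.

(ii) If $h\ge1$ is finite and either $\log^+(h\circ\theta/h)$ or $\log^+(h/h\circ\theta)$ is integrable, then $h\circ\theta^t$ is tempered.

(iii) If $\mathrm{ex}(a)<-c<0$, there is a tempered $h_s$ with $a_t\circ\theta^s\le h_se^{-ct}$ for all $t\ge0$ and $s\in\mathbb Z$.

(iv) (Karlsson and Margulis [16, Proposition 4.2].) If $\mathrm{ex}(a)>c$, then a.s. there are $k_0$ and infinitely many $m$ such that $a_{m-k}\circ\theta^k\le e^{-ck}a_m$ for all $k_0\le k\le m$.

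Parts (ii) and (iii) are standard. Part (i) is known for matrix products that tend to zero a.s. [17]. Its extension to convergence in density yields the necessity statements below.

The nominal states that neither the measurements nor the penalty can see form the subspaces
$$\mathcal N_t=\bigcap_{0\le s<t}\ker(H_s\Phi_{s,0}),\qquad \mathcal N=\bigcap_t\mathcal N_t.$$
Let $a^{\mathcal N}_t$ be the norm of the restriction of $\Phi_{t,0}$ to $\mathcal N_t$. Since $\Phi_{s,0}\mathcal N_{t+s}\subset\mathcal N_t\circ\theta^s$, this family is submultiplicative. Put $\chi=\mathrm{ex}(a^{\mathcal N})$.

Suppose that a motion of finite energy on $[0,\infty)$ starts at $v$. The residual sequences of all such motions form a closed affine subspace of $\ell^2$. Its element $r^\circ$ of least norm defines the *minimal motion* from $v$. This motion depends linearly on $v$, and
$$\langle r,r^\circ\rangle=\|r^\circ\|^2 \tag{9}$$
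for every $r$ in that affine subspace.

**Lemma 3.** Let Assumption 1 hold and $\chi<0$.

(i) There is a finite stationary sequence $g_t\ge1$ such that a.s. $\|P_{t,s}(X)\|\le\max(1,\|X\|)\,g_t$ for all $s\le t$ and all $X\ge0$.

(ii) A.s., every minimal motion satisfies $z_t\to0$.

Part (i) is a bound in the spirit of [12]. Part (ii) supplies the hypothesis of the next theorem.

### B. Convergence of the Pseudo-Covariance Matrix

The first result is deterministic and needs no stationarity.

**Theorem 1.** Consider any sequence $(A_t,G_t,H_t,D_t)_{t\ge0}$ for which every minimal motion satisfies $z_t\to0$. Let $X,Y\ge0$ with $\mathrm{range}\,X\subset\mathrm{range}\,Y$. Then, for every $\eta>0$,
$$P_t(X)\le(1+\eta)P_t(Y)+\eta I\qquad\text{for all large }t.$$

The main result can now be stated.

**Theorem 2.** Under Assumption 1, the following statements are equivalent.

(a) There is a probability measure $\nu$ to which $P_t(X)$ converges empirically for every $X>0$.

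(b) (Detectability.) A.s., $\Phi_{t,0}x\to0$ for every $x\in\mathcal N$.

(c) $\chi<0$.

When they hold, the recursion has a stationary ergodic solution $P_t^*\ge0$ with marginal law $\nu$. For every $X>0$,
$$P_t(X)-P_t^*\to0\quad\text{in probability, and a.s. in density.} \tag{10}$$
Thus the PCM and the gain $L_t$ converge both empirically and in distribution. In addition, a.s., $\delta(I+P_t(X),I+P_t(Y))\to0$ for all $X,Y>0$.

Controllability plays no part in the existence of the limit. It governs finer properties, through the unreachable directions
$$\mathcal U=\{\xi:\ \xi^T\Phi_{0,s+1}G_s=0\text{ for all }s<0\}.$$
By the multiplicative ergodic theorem, which does not require invertible matrices [15], the limit
$$\ell(\xi)=\lim_{k\to\infty}\frac1k\log\|\Phi_{0,-k}^T\xi\|\in[-\infty,\infty)$$
exists a.s. for all $\xi$ and takes values in a finite nonrandom set. Let $\Lambda$ be the set of its finite values on $\mathcal U$. The matrix $A_{-1}^T$ maps $\mathcal U$ into $\mathcal U\circ\theta^{-1}$ and preserves exponents. Hence $\Lambda\subset\Lambda\circ\theta^{-1}$, and $\Lambda$ is nonrandom by ergodicity.

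Put $F_t^*=F_t(P_t^*)$ and $\Psi^*_{t,s}=F^*_{t-1}\cdots F^*_s$.

**Theorem 3.** Let Assumption 1 and detectability hold. Then $\sigma=\lim t^{-1}\log\|\Psi^*_{t,0}\|$ exists a.s. and is a constant in $[-\infty,0]$. Furthermore:

(i) $\ker P_0^*=\{\xi\in\mathcal U:\ell(\xi)\le0\}$ a.s.

(ii) A.s., for all $X>Y>0$,
$$\lim\frac1t\log\|P_t(X)-P_t(Y)\|=2\sigma,\qquad \limsup\frac1t\log\|P_t(X)-P_t^*\|\le2\sigma.$$

(iii) $\sigma<0$ if and only if $0\notin\Lambda$.

(iv) $P_t(X)$ converges empirically to $\nu$ for every $X\ge0$ if and only if $\Lambda\subset(-\infty,0]$.

For constant nominal data, these conditions become rank tests.

**Corollary 1.** Let all data except $\gamma_t$ be constant. Let $\gamma_t$ be stationary and ergodic with $\Pr(\gamma_1=\dots=\gamma_n=1)>0$. Then statement (a) of Theorem 2 holds if and only if
$$\mathrm{rank}\;\mathrm{col}\{\rho I-A,\;C,\;\sqrt\lambda\,S\}=n\quad\text{for all complex }|\rho|\ge1. \tag{11}$$
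In that case, convergence from all $X>0$ is exponential if and only if $\mathrm{rank}[\rho I-A\;\;B]=n$ for $|\rho|=1$. Empirical convergence to $\nu$ extends to all $X\ge0$ if and only if this rank is $n$ for $|\rho|>1$.

*Proof.* If (11) fails, the real and imaginary parts of a null vector $v$ lie in $\mathcal N$, and $A^tv\not\to0$.

Conversely, let (11) hold and $x\in\mathcal N$. A.s. there is $s\ge0$ with $\gamma_{s+1}=\dots=\gamma_{s+n}=1$. Then $A^sx$ lies in the unobservable subspace of $(A,\mathrm{col}\{CA,\sqrt\lambda S\})$. By (11), $A$ is stable on this subspace, so $A^tx\to0$.

Finally, $\Lambda$ consists of the numbers $\log|\rho|$ for the nonzero uncontrollable eigenvalues $\rho$ of $(A,B)$. Apply Theorems 2 and 3. ◇

This corollary contains [1, Theorem 5]. In the notation of that paper, $A^{[2]}=A$, both $A^{[1]}$ and $\check A$ have the form $A+\sqrt\lambda\,B\,\Xi\,S$ for some matrix $\Xi$, and $G^{[1]},G^{[2]}$ have their ranges in that of $B$. A null vector of the matrix in (11) is therefore a common eigenvector of $A^{[1]}$ and $A^{[2]}$, and $H^{[1]}$ annihilates it. A left null vector of $[\rho I-A\;\;B]$ is a common left eigenvector that annihilates $G^{[1]}$ and $G^{[2]}$. So the hypotheses of [1] force both ranks to be full at *every* complex $\rho$. The Markov channel of [1] with an arbitrary initial law is also covered, because its path law is absolutely continuous with respect to the stationary one.

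### C. Convergence of the Actual Estimation Error

The PCM does not depend on the realized parametric errors, but the error $e_t=x_t-\hat x_t$ does. A model for them is therefore needed.

**Assumption 2.** The $\varepsilon_t$ are i.i.d., and their support $\mathcal E$ is a compact neighbourhood of $0$. The functions $A_t(\cdot),B_t(\cdot),C_t(\cdot)$ are continuous on $\mathcal E$ and belong to the stationary ergodic data. The sequences $Q_t^{-1/2}w_t$ and $R_t^{-1/2}v_t$ are i.i.d. standard normal. These two sequences, $(\varepsilon_t)$ and the data are mutually independent. Finally,
$$\mathbf E\log^+\max_{\varepsilon\in\mathcal E}\Big(\|A_0(\varepsilon)\|+\|B_0(\varepsilon)Q_0^{1/2}\|+\|R_0^{-1/2}C_0(\varepsilon)\|\Big)<\infty.$$

The joint process is then ergodic. Put $\Delta A_t(\varepsilon)=A_t(\varepsilon)-A_t$ and $\Delta C_t(\varepsilon)=C_t(\varepsilon)-C_t$. Let $\mathcal V_t$ consist of all $x$ such that
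$$\Delta A_s(\varepsilon)\Phi_{s,t}x=0,\qquad \gamma_{s+1}\Delta C_{s+1}(\varepsilon)\Phi_{s+1,t}x=0\qquad(s\ge t,\ \varepsilon\in\mathcal E). \tag{12}$$
These are the states whose free evolution and received outputs are never affected by the uncertainty.

Let $\Gamma_t$ be the orthogonal projector onto $\mathcal V_t^\perp$, and put $\Theta_t=\Gamma_{t+1}A_t(\varepsilon_t)$. Since $A_t(\varepsilon)\mathcal V_t\subset\mathcal V_{t+1}$, we have $\Theta_t=\Theta_t\Gamma_t$. The Lyapunov exponent of the uncertain part of the plant is
$$\kappa=\lim_{t\to\infty}\frac1t\log\|\Theta_{t-1}\cdots\Theta_0\|.$$

**Theorem 4.** Let Assumptions 1 and 2 and detectability hold, and let $0\notin\Lambda$.

(i) If $\kappa<0$, there is a stationary ergodic process $(P_t^*,e_t^*)$ such that a.s. $e_t-e_t^*\to0$ exponentially, for all $x_0$, $\hat x_0$ and $P_0>0$. Hence $(P_t,e_t)$ converges empirically and in distribution to a law independent of these initial values.

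(ii) Suppose that $\Delta C_t\equiv0$, or that the nominal output is reachable, meaning that a.s. $C_0^T\zeta\in\mathcal U$ only for $\zeta=0$. Fix $\hat x_0$ and $P_0>0$. If $e_t$ converges empirically to the same law for every deterministic $x_0$, then $\kappa<0$.

The hypotheses of [1, Theorem 5] imply detectability and $\Lambda=\emptyset$, so Theorem 4 applies to those plants under Assumption 2. The plant may be unstable on $\mathcal V_t$. Note also that $\kappa$ does not involve $\lambda_t$. In the setting of part (ii), no choice of the design parameter can compensate for $\kappa\ge0$.

## IV. Two Examples

**Example 1.** Take
$$A(\varepsilon)=\begin{bmatrix}a_1&0.0196+0.099\,\varepsilon\\0&a_2\end{bmatrix},\qquad B=I,\qquad C=[1\;\;{-1}],$$
with constant $Q,R$ and $\lambda>0$. Let $\varepsilon_t$ be uniform on $[-d,d]$, $d>0$, and let the arrivals be Bernoulli with positive mean. The plant simulated in [1] has $a_1=a_2=0.9802$.

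The nonzero row of $S$ is $[0\;\;0.099]$, so (11) always holds, and $\Lambda=\emptyset$. The PCM thus converges exponentially for all real $a_1,a_2$, even when $A$ is singular or $(A,C)$ is undetectable.

On the other hand, $\mathcal V_t$ is the first coordinate axis and $\kappa=\log|a_2|$. The actual error has an empirical limit independent of the initial conditions if and only if $|a_2|<1$, whatever $a_1$ and $d$ are. Convergence of the PCM therefore does not imply convergence of the error.

**Example 2.** Take $n=1$, $B=0$, $C=R=1$, $\lambda=0$, and Bernoulli arrivals with positive mean. Let $\log A_t=\pm1$ be fair coin tosses independent of the channel. The plant is detectable and $\Lambda=\{0\}$, so $P_t^*=0$ and $\sigma=0$.

Here $P_{t+1}^{-1}=A_t^{-2}P_t^{-1}+\gamma_{t+1}$. If $\tau_k$ is the first time at which $\log\Phi_{t,0}=k$, then
$$P_{\tau_{k+1}}^{-1}\le e^{-2}P_{\tau_k}^{-1}+(\tau_{k+1}-\tau_k).$$
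The increments of $\tau_k$ are i.i.d. with a finite logarithmic moment, so $P_{\tau_k}^{-1}$ is tight. Hence the event $P_t\to0$ has probability zero. This shows that (10) cannot in general be strengthened to a.s. convergence.

## V. Concluding Remarks

For stationary ergodic plants and channels with logarithmic moments, detectability has been shown to characterize empirical convergence of the PCM from positive definite initial values. The unreachable exponents decide whether the convergence is exponential and whether singular initial values are admissible. Under the additional hypotheses of Theorem 4, one more exponent decides whether the actual error converges.

Several questions are not settled here. They include the behaviour of the actual error when $0\in\Lambda$, the necessity of $\kappa<0$ without the output condition, and the moments of the limit laws.

## Appendix: Proofs of the Technical Results

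**Proof of Lemma 1.** Write $|z|_P^2=z^TP^+z$ on the range of $P$, and $|z|_P^2=\infty$ elsewhere. The first expression in (3) says that
$$|z'|^2_{f_t(P)}=\min\big\{|z|_P^2+\|u\|^2+\|H_tz+D_tu\|^2:\ A_tz+G_tu=z'\big\}.$$
Iteration gives (i).

On the right of (5), the coefficient of $K'^T$ is $KN_t(X)-\bar A\bar H^T=0$. For $K'=0$, (5) is the second expression in (3). Subtracting the equations $KN=\bar A\bar H^T$ for $X$ and $Y$, and using $N_t(X)=N_t(Y)+H_t\Delta H_t^T$, gives (6).

Take $K'=K_t(Y)$ in (5), and subtract the transpose of the same identity with $X$ and $Y$ exchanged. This gives $f_t(X)-f_t(Y)=F_t(X)\Delta F_t(Y)^T$, and hence the first identity in (7). From (6),
$$F_t(Y)=F_t(X)\big[I+\Delta H_t^TN_t(Y)^{-1}H_t\big].$$
Apply this to $P_t(X)$ and $P_t(Y)$ and substitute the first identity. The second identity follows by induction.

Finally, let a motion have independent $z_0\sim N(0,Y)$ and standard normal inputs. Observe $H_sz_s+D_su_s$ in independent standard normal noise. The prediction error covariance is $P_s(Y)$. The innovation at time $s$ has covariance $N_s(P_s(Y))$ and cross covariance $H_s\Psi_s(Y)Y$ with $z_0$. So $Y-YO_t(Y)Y$ is a conditional covariance of $z_0$, and is positive semidefinite. ◇

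**Proof of Lemma 2.** (i) The set $\mathcal D(\omega)=\{t\ge1:a_t(\omega)>1/2\}$ has density zero. For large $l$, the event
$$\Omega_0=\{\#(\mathcal D\cap[1,m])\le m/4+l\text{ for all }m\}$$
therefore has probability at least $1/2$. For almost every $\omega\in\Omega_0$, the visit times $\{t:\theta^t\omega\in\Omega_0\}$ have density at least $1/2$.

Let $t_0=0$, and let $t_{j+1}$ be the first visit time $t>t_j$ with $t-t_j\notin\mathcal D(\theta^{t_j}\omega)$. It exists by comparison of densities. The interval $(t_j,t_{j+1}]$ contains at most $(t_{j+1}-t_j)/4+l+1$ visits. Summing gives
$$(1/2-o(1))\,t_j\le t_j/4+j(l+1).$$
Since $a_{t_j}\le2^{-j}$, it follows that $\mathrm{ex}(a)\le-\log2/(4l+4)$.

(ii) By Birkhoff's theorem applied to $\log(h\circ\theta/h)$, the quantity $t^{-1}\log h\circ\theta^t$ has a.s. limits in $[-\infty,\infty]$ as $t\to\pm\infty$. It tends to zero in probability, so the limits are zero.

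(iii) The variable $h=\sup_{t\ge0}e^{ct}a_t$ is finite and satisfies $h\le\max(1,e^ca_1)\,h\circ\theta$. Apply (ii). ◇

**Proof of Lemma 3.** *A block estimate.* Fix $l$ with $\mathbf E\log a_l^{\mathcal N}<0$. Put $b=\prod_{j=0}^{l-1}(1+\|A_j\|+\|G_j\|)$, whose logarithm is integrable. Every motion satisfies
$$\|z_k\|\le b\Big(\|z_i\|+\sum_{i\le j<k}\|r_j\|\Big),\qquad0\le i\le k\le l. \tag{a.1}$$
The vectors $H_j\Phi_{j,0}z_0$, $0\le j<l$, are linear functions of $r_0,\dots,r_{l-1}$. The same is therefore true of the component of $z_0$ orthogonal to $\mathcal N_l$. Hence, for some finite random $b'$,
$$\|z_l\|\le a_l^{\mathcal N}\|z_0\|+b'\sum_{0\le j<l}\|r_j\|.$$

For an integer $m\ge1$, let $\alpha=\max(a_l^{\mathcal N},1/m)$ if $b'\le m$, and $\alpha=b$ otherwise. Then $1/m\le\alpha\le b$, and $\alpha\downarrow a_l^{\mathcal N}$ as $m\to\infty$. By monotone convergence, we can fix $m$ with $\mathbf E\log\alpha<0$. Writing $\alpha_t=\alpha\circ\theta^t$ and $\beta_t=m\,b\circ\theta^t$, we obtain
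$$\|z_{t+l}\|\le\alpha_t\|z_t\|+\beta_t\sum_{t\le j<t+l}\|r_j\|, \tag{a.2}$$
where $\beta_t$ is tempered.

By Birkhoff's theorem for $\theta^l$, the forward and backward averages of $\log\alpha_t$ along each residue class modulo $l$ have a common limit. The mean of these $l$ limits is $\mathbf E\log\alpha$. So a.s. some class has a negative limit. Call it the grid.

(i) Let $g_t$ be the supremum of $\|z_t\|^2$ over all $s\le t$ and all motions on $[s,t]$ with $\|z_s\|\le1$ and $\|r_j\|\le1$ for every $j$. This sequence is stationary and $g_t\ge1$. For $t$ in the grid, use (a.1) on the first incomplete block and (a.2) on the others. This gives
$$g_t^{1/2}\le(l+1)\sum_{k\ge1}\alpha_{t-l}\cdots\alpha_{t-(k-1)l}\,\beta_{t-kl}<\infty.$$
For other $t$, finiteness follows from (a.1). Lemma 1(i) now gives the bound on $P_{t,s}(X)$.

(ii) Let $q_t$ be the supremum of
$$\sum_{j\ge t}\|r_j^\circ\|^2\Big/\sum_{j\ge0}\|r_j^\circ\|^2$$
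over minimal motions of positive energy, with $q_t=0$ if there are none. It is measurable, because minimal energies and minimal motions are limits of their finite horizon counterparts.

A tail of a minimal motion is minimal, so $q_t\le1$ is a submultiplicative family. The sequences $r^\circ$ form a finite dimensional subspace of $\ell^2$, so $q_t\to0$. By Lemma 2(i), all these residuals decay exponentially.

Along the grid, the product of the $\alpha$'s from the $j$-th to the $k$-th block equals $e^{-c(k-j)+o(k)}$ for some $c>0$, uniformly in $0\le j\le k$. Iterating (a.2) shows that $z_t\to0$ exponentially on the grid. Inequality (a.1) covers the remaining times. ◇

**Proof of Theorem 1.** Write $\mathcal B_t(X)=P_t(X)^{1/2}\mathbb B$. We claim that for every $\eta>0$,
$$\mathcal B_t(X)\subset(1+\eta)\mathcal B_t(Y)+\eta\mathbb B\quad\text{for all large }t. \tag{a.3}$$
Otherwise there are $t_k\to\infty$ and points $p_k\in\mathcal B_{t_k}(X)$ outside the right side. By Lemma 1(i), $p_k$ is the end point of a motion with initial state $v_k\in X^{1/2}\mathbb B$ and energy at most one. Extend its residual $r^k$ by zeros to an element of $\ell^2$.

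Along a subsequence, $v_k\to v\in\mathrm{range}\,X$ and $r^k\to r$ weakly. Each equation of a motion involves finitely many coordinates. Hence $r$ is the residual of a finite energy motion from $v$. Let $(z^\circ,r^\circ)$ be the minimal motion from $v$. By (9),
$$\|r^k-r^\circ\|^2\le1-2\langle r^k,r^\circ\rangle+\|r^\circ\|^2=1-\|r^\circ\|^2+o(1).$$

On $[0,t_k]$, the difference between the $k$-th motion and the minimal motion thus has energy at most $1+o(1)$. Its initial state $v_k-v$ lies in $\mathrm{range}\,Y$ and tends to zero. Lemma 1(i) gives
$$p_k-z^\circ_{t_k}\in(1+o(1))\,\mathcal B_{t_k}(Y).$$
Since $z^\circ_{t_k}\to0$, this contradicts the choice of $p_k$ and proves (a.3).

Taking support functions in (a.3) and squaring gives $P_t(X)\le(1+\eta)^3P_t(Y)+\eta(1+\eta)I$. As $\eta$ is arbitrary, the theorem follows. ◇

**Proof of Theorem 2.** The decreasing subspaces $\mathcal N_t$ equal $\mathcal N$ for large $t$. So (b) says that $a_t^{\mathcal N}\to0$ a.s., which is equivalent to (c) by Lemma 2(i).

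*(a) implies (c).* Let $\Pi$ be the orthogonal projector onto $\mathcal N$. If $\Delta\ge0$ and $H_t\Delta=0$, then (3) gives $f_t(P+\Delta)=f_t(P)+A_t\Delta A_t^T$. Therefore
$$P_t(2I)\ge P_t(I+\Pi)=P_t(I)+\Phi_{t,0}\Pi\Phi_{t,0}^T.$$
Put $\psi(P)=\mathrm{tr}P/(1+\mathrm{tr}P)$. By (a), the nonnegative differences $\psi(P_t(2I))-\psi(P_t(I))$ have averages tending to zero, so they tend to zero in density. Also by (a), $P_t(I)$ is bounded in density. Hence $\|\Phi_{t,0}\Pi\|\to0$ in density, and Lemma 2(i) gives $\chi<0$.

*(c) implies the remaining assertions.* By Lemma 3(ii), Theorem 1 applies a.s., to all $X,Y$ simultaneously. If $X$ and $Y$ have the same range, using it in both directions gives $\delta(I+P_t(X),I+P_t(Y))\to0$. Together with Lemma 3(i), it also gives $\|P_t(X)-P_t(Y)\|=o(1)\,g_t$ a.s. Thus, even for random $X,Y$ with the same range,
$$P_t(X)-P_t(Y)\to0\quad\text{in probability, and a.s. in density.} \tag{a.4}$$

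Put $Y_k=P_{0,-k}(I)$ and $Z_k=P_{0,-k}(g_{-k}I)$. By Lemma 3(i) and monotonicity, $Y_m\le g_0I$, and $Y_m\le Z_k$ for $m\ge k$. By (a.4) and stationarity, $Z_k-Y_k\to0$ in probability. Every subsequence has a further subsequence $k_j$ along which this convergence holds a.s. Then, for each $\xi$,
$$\limsup_m\xi^TY_m\xi\le\liminf_j\xi^TZ_{k_j}\xi=\liminf_j\xi^TY_{k_j}\xi.$$
So $\xi^TY_{k_j}\xi$ converges to the left side, which is finite and does not depend on the subsequence. By polarization, $Y_k$ and $Z_k$ converge in probability to a matrix $P_0^*$ with $0\le P_0^*\le g_0I$.

Set $P_t^*=P_0^*\circ\theta^t$. Passing to the limit in $Y_{k+1}\circ\theta=f_0(Y_k)$ shows that this is a solution. Moreover, $P_t(I)-P_t^*=(Y_t-P_0^*)\circ\theta^t$ tends to zero in probability. For $t\ge k$,
$$P_t(I)-P_t(g_0I)\le P_t(I)-P_t^*\le(Z_k-P_0^*)\circ\theta^t. \tag{a.5}$$
The left side tends to zero in density. The times at which the right side has norm above $\eta$ have density $\Pr(\|Z_k-P_0^*\|>\eta)$, which tends to zero as $k\to\infty$.

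This proves (10) for $X=I$, and (a.4) extends it to every $X>0$, random or not. Statement (a) follows. So does the claim about the gain, since $L_t$ is $P_t$ times a stationary matrix. ◇

**Proof of Theorem 3.** *Step 1: existence of $\sigma$.* By (3),
$$1+\|P_1^*\|\le(1+\|A_0\|^2+\|G_0\|^2)(1+\|P_0^*\|).$$
So $P_t^*$ is tempered by Lemma 2(ii). Put $K_t^*=K_t(P_t^*)$. Equation (5) with $K'=K_t^*$ reads
$$P_{t+1}^*=F_t^*P_t^*F_t^{*T}+(G_t-K_t^*D_t)(G_t-K_t^*D_t)^T+K_t^*K_t^{*T}. \tag{a.6}$$
Define
$$W_t=(I+P_t^*)^{1/2},\qquad \hat F_t=W_{t+1}^{-1}F_t^*W_t,\qquad \hat\Psi_{t,s}=\hat F_{t-1}\cdots\hat F_s.$$
By (a.6), both $W_{t+1}^{-1}F_t^*(P_t^*)^{1/2}$ and $W_{t+1}^{-1}K_t^*$ have norm at most one. Hence $\|\hat F_t\|^2\le1+(\|A_t\|+\|H_t\|)^2$. The family $\|\hat\Psi_{t,0}\|$ is therefore submultiplicative. Call its exponent $\sigma$. Since $W_t\ge I$ is tempered, $\sigma$ is also the growth rate of $\Psi^*_{t,0}$ and of $\Psi^*_{0,-t}$.

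*Step 2: $\sigma\le0$.* Let $O^{(k)}=O_k(P_0^*)\circ\theta^{-k}$. By (7),
$$E_k:=P_{0,-k}(P_{-k}^*+I)-P_0^*=\Psi^*_{0,-k}(I+O^{(k)})^{-1}\Psi^{*T}_{0,-k}.$$
By (10) for the random initial value $P_0^*+I$, $E_k\to0$ in probability.

Suppose that $\sigma>0$. Apply Lemma 2(iv), with $c=\sigma/2$, to the backward family $\|\hat\Psi_{0,-m}\|$. For each of the infinitely many $m$ it provides, choose a unit vector $v$ at which $\hat\Psi_{0,-m}$ attains its norm. Set
$$z_s=W_s\hat\Psi_{s,-m}v/\|\hat\Psi_{0,-m}\|,\qquad-m\le s\le0.$$
Then $z_{s+1}=F_s^*z_s$, $\|z_0\|\ge1$, and $\|z_s\|\le c_1e^{-\sigma|s|/3}$ with a random $c_1$ independent of $m$. Since $H_s$ is tempered,
$$z_{-k}^T(I+O^{(k)})z_{-k}\le\|z_{-k}\|^2+\sum_{s=-k}^{-1}\|H_sz_s\|^2\le c_2$$
for $k\le m$, with a finite $c_2$ independent of $k$ and $m$. Thus $(I+O^{(k)})^{-1}\ge z_{-k}z_{-k}^T/c_2$, and $E_k\ge z_0z_0^T/c_2$. It follows that $\|E_k\|\ge1/c_2$ for every $k$, a contradiction.

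*Step 3: decay on the range of $P^*$.* By (a.6), the matrices
$$J_k=\Psi^*_{0,-k}P_{-k}^*\Psi^{*T}_{0,-k}$$
decrease from $J_0=P_0^*$. By (8), $J_k\circ\theta^k\le2[P_k^*-P_k(P_0^*/2)]$. So (a.4) gives $J_k\to0$ in probability, and by monotonicity a.s.

Let $p_k\in[0,1]$ be the least number with $J_k\le p_kP_0^*$. This family is submultiplicative for $\theta^{-1}$. It tends to zero because the range of $J_k$ lies in that of $P_0^*$. By Lemma 2(i), $J_k\to0$ exponentially.

*Step 4: statement (i).* If $\xi\in\ker P_{t+1}^*$, then (a.6) gives $K_t^{*T}\xi=0$, $G_t^T\xi=0$ and
$$F_t^{*T}\xi=A_t^T\xi\in\ker P_t^*. \tag{a.7}$$
By iteration, every $\xi\in\ker P_0^*$ lies in $\mathcal U$ and has $\ell(\xi)\le\sigma\le0$.

Conversely, let $\xi\in\mathcal U$. Iterating (5) with $K'=0$ gives $P_0^*\xi=\Psi^*_{0,-k}P_{-k}^*\Phi_{0,-k}^T\xi$. Hence
$$\|P_0^*\xi\|\le\|J_k\|^{1/2}\,\|P_{-k}^*\|^{1/2}\,\|\Phi_{0,-k}^T\xi\|.$$
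If $\ell(\xi)\le0$, the right side tends to zero by Step 3.

*Step 5: statement (iii).* If $0\in\Lambda$, Step 4 gives a vector in $\ker P_0^*$ with $0=\ell(\xi)\le\sigma$. So $\sigma=0$.

Let $0\notin\Lambda$. We use the usual argument for block triangular products. Let $\Pi_t$ be the orthogonal projector onto $\ker P_t^*$, and $\Pi_t'=I-\Pi_t$. The matrix $W_t$ is the identity on this kernel, so (a.7) gives $\Pi_{t+1}\hat F_t\Pi_t'=0$. Thus $\|\Pi_t\hat\Psi_{t,0}\|$ and $\|\hat\Psi_{t,0}\Pi_0'\|$ are submultiplicative families.

The first has a negative exponent by (i), because $\|\Pi_0\hat\Psi_{0,-k}\|=\|\Phi_{0,-k}^T\Pi_0\|$. For the second,
$$\|\hat\Psi_{0,-k}\Pi'_{-k}\|^2\le\big(1+\|(P_{-k}^*)^+\|\big)\|J_k\|.$$
The first factor on the right is stationary, so it is a.s. bounded along a subsequence. By Step 3, this exponent is negative as well.

Telescoping $\hat\Psi_{t,s}\Pi_s\hat\Psi_{s,0}$ in $s$ gives
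$$\hat\Psi_{t,0}=\hat\Psi_{t,0}\Pi_0'+\Pi_t\hat\Psi_{t,0}+\sum_{s=0}^{t-1}(\hat\Psi_{t,s+1}\Pi'_{s+1})\,\hat F_s\,(\Pi_s\hat\Psi_{s,0}).$$
By Lemma 2(iii), the right side has norm at most $e^{-ct+o(t)}$ for some $c>0$. So $\sigma<0$.

*Step 6: statement (ii).* For $X>0$, (7) gives
$$\Psi_t(X)=\Psi^*_{t,0}[I+(P_0^*-X)O_t(X)],\qquad \Psi^*_{t,0}=\Psi_t(X)[I+(X-P_0^*)O_t(P_0^*)].$$
Here $O_t(X)\le X^{-1}$. Also $\|O_t(P_0^*)\|\le e^{o(t)}$, because $\sigma\le0$ and $H_t$ is tempered. So $\Psi_t(X)$ has growth rate exactly $\sigma$. The upper bounds in (ii) now follow from (7), and the lower bound follows from (8).

*Step 7: statement (iv).* The matrices $P_{0,-k}(0)$ increase to a limit $\underline P_0\le P_0^*$, which generates a stationary solution $\underline P_t$. By Lemma 1(i), $\ker\underline P_0=\mathcal U$.

If $\Lambda\subset(-\infty,0]$, then $\underline P_0$ and $P_0^*$ have the same range by (i). By (a.4) and stationarity, they are equal. For $X\ge0$ and $t\ge k$,
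$$P_{0,-k}(0)\circ\theta^t\le P_t(X)\le P_t(X+I).$$
The argument following (a.5) then gives (10) for this $X$.

If $\Lambda$ contains a positive number, then $\underline P_0\ne P_0^*$ by (i). Since $P_t(0)\le\underline P_t$, the upper limit of the averages of $\psi(P_t(0))$ is at most $\mathbf E\psi(\underline P_0)<\int\psi\,d\nu$. So $P_t(0)$ does not converge empirically to $\nu$. ◇

The last proof uses a perturbed form of the standard result on stable affine recursions [18].

**Lemma A1.** Let $(U_t,b_t)$ be stationary, with $b_t$ tempered. Suppose that $\|U_{t-1}\cdots U_s\|\le h_se^{-c(t-s)}$ for $t\ge s$, with $c>0$ and $h_s$ tempered. Then
$$\zeta_t^*=\sum_{s<t}U_{t-1}\cdots U_{s+1}b_s$$
is stationary and tempered. If $\zeta_{t+1}=U_t'\zeta_t+b_t'$, where $U_t'-U_t$ and $b_t'-b_t$ tend to zero exponentially, then $\zeta_t-\zeta_t^*\to0$ exponentially.

*Proof.* For every $\eta>0$, $h_{s+1}\|b_s\|=O(e^{\eta|s|})$. This gives convergence and temperedness of the series. The difference $d_t=\zeta_t-\zeta_t^*$ satisfies
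$$d_{t+1}=U_td_t+(U_t'-U_t)d_t+b_t'',$$
with $b_t''$ exponentially small. For small $c'\in(0,c)$, the numbers $u_t=e^{c't}\|d_t\|$ therefore satisfy
$$u_t\le\text{const}+e^{c'}\sum_{s=0}^{t-1}h_{s+1}\|U_s'-U_s\|\,u_s.$$
The weights are summable, so $u_t$ is bounded by Gronwall's inequality. ◇

**Proof of Theorem 4.** Write $F_t=F_t(P_t)$ and $K_t=K_t(P_t)$, and let $K_t''$ be the second block column of $K_t$. Equations (1) and (4) give
$$e_{t+1}=F_te_t+M_t(\varepsilon_t,\varepsilon_{t+1})x_t+[I-L_{t+1}C_{t+1}(\varepsilon_{t+1})]B_t(\varepsilon_t)w_t-L_{t+1}v_{t+1}, \tag{a.8}$$
where
$$M_t(\varepsilon,\varepsilon')=\Delta A_t(\varepsilon)-L_{t+1}[C_{t+1}(\varepsilon')A_t(\varepsilon)-C_{t+1}A_t]+\gamma_{t+1}\sqrt{\lambda_t}\,K_t''S_t.$$
Differentiating (12) at $\varepsilon=0$ shows that $\gamma_{t+1}S_t$ vanishes on $\mathcal V_t$. Hence so does $M_t$. In (a.8), $x_t$ may therefore be replaced by $\bar x_t=\Gamma_tx_t$, which satisfies
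$$\bar x_{t+1}=\Theta_t\bar x_t+\Gamma_{t+1}B_t(\varepsilon_t)w_t.$$

(i) Let $\kappa<0$. By Lemmas 2(iii) and A1, $\bar x_t$ approaches a tempered stationary sequence $\bar x_t^*$ exponentially. By (a.6), $K_t^*$ and $F_t^*$ are tempered. By Theorem 3 and (6), $P_t-P_t^*$ and $K_t-K_t^*$ tend to zero exponentially.

The matrices $F_t$, $M_t$ and the noise term of (a.8) are affine in $K_t$, with coefficients that are tempered by Assumptions 1 and 2. Replacing $(K_t,\bar x_t)$ by $(K_t^*,\bar x_t^*)$ thus changes the transition matrix and the input of (a.8) by exponentially small amounts. The resulting input is stationary and tempered.

Since $\sigma<0$, Lemmas 2(iii) and A1 apply to $\zeta_t=W_t^{-1}e_t$ with $U_t=\hat F_t$. The sequence $e_t^*=W_t\zeta_t^*$ has the required properties. It is a function of the underlying ergodic process, so $(P_t^*,e_t^*)$ is ergodic.

(ii) *Step 1: the free response vanishes in density.* Fix a coordinate vector $v$. By linearity, the errors for $x_0=jv$ and $x_0=0$ differ by $jd_t$, where
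$$d_{t+1}=F_td_t+M_t(\varepsilon_t,\varepsilon_{t+1})\xi_t,\qquad \xi_{t+1}=A_t(\varepsilon_t)\xi_t,\qquad d_0=\xi_0=v.$$
Let $\pi$ be the common limit law. For all positive integers $j$ and $m$, the set $\{t:\|d_t\|>2m/j\}$ has upper density at most $2\pi(\|e\|\ge m)$. Taking $m$ large and then $j$ large shows that $d_t\to0$ in density.

By (5), $\|K_t\|^2\le\|P_{t+1}\|$, so $F_t$ is bounded in density by Lemma 3(i). With $\varphi_t(\varepsilon,\varepsilon')=M_t(\varepsilon,\varepsilon')\xi_t$, it follows that $\varphi_t(\varepsilon_t,\varepsilon_{t+1})\to0$ in density.

*Step 2: uniformity in the parameters.* Each component $\varphi_t^i$ belongs to the finite dimensional function space spanned by $1$ and the entries of $A_t(\varepsilon)$ and $C_{t+1}(\varepsilon')A_t(\varepsilon)$. These functions are continuous, and the law of $(\varepsilon_t,\varepsilon_{t+1})$ has support $\mathcal E^2$. So on this space $\|\cdot\|_\infty\le c_t\|\cdot\|_{L^1}$, where the best constant $c_t$ is finite and stationary.

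Let $\mathcal G_t$ be generated by the data and by $\varepsilon_s$, $s<t$. The function $\varphi_t$ is $\mathcal G_t$-measurable, while $(\varepsilon_t,\varepsilon_{t+1})$ is independent of $\mathcal G_t$. For $m_t=\min(1,|\varphi_t^i(\varepsilon_t,\varepsilon_{t+1})|)$, this gives
$$\mathbf E(m_t\mid\mathcal G_t)\ge\frac{\|\varphi_t^i\|_{L^1}}{\max(1,\|\varphi_t^i\|_\infty)}\ge\frac{\min(1,\|\varphi_t^i\|_\infty)}{c_t}.$$
Along even $t$, and along odd $t$, the variables $m_t-\mathbf E(m_t\mid\mathcal G_t)$ are bounded martingale differences. Their averages tend to zero a.s., and by Step 1 so do those of $m_t$. Since $c_t$ is bounded in density, $\|\varphi_t\|_\infty\to0$ in density.

*Step 3: removal of the gains.* We have
$$\varphi_t(\varepsilon,0)-\varphi_t(0,0)=(I-L_{t+1}C_{t+1})\Delta A_t(\varepsilon)\xi_t,$$
$$\varphi_t(0,\varepsilon)-\varphi_t(0,0)=-L_{t+1}\Delta C_{t+1}(\varepsilon)A_t\xi_t.$$
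Let $\bar H_2$ be the second block row of $\bar H$. Put
$$P^-=\bar A(I+\bar H_2^T\bar H_2)^{-1}\bar A^T,\qquad V=\gamma_{t+1}C_{t+1}^TR_{t+1}^{-1}C_{t+1}.$$
By (3), $P_{t+1}=(I+P^-V)^{-1}P^-$. Hence $(I-L_{t+1}C_{t+1})^{-1}=I+P^-V$. This is bounded in density, since $P^-\le A_tP_tA_t^T+G_tG_t^T$.

If the nominal output is reachable, Theorem 3(i) gives $C_tP_t^*C_t^T>0$. By (10), $(C_tP_tC_t^T)^{-1}$ then exists outside a set of density zero and is bounded in density. Where it exists, $R_t(C_tP_tC_t^T)^{-1}C_tL_t=\gamma_tI$. If instead $\Delta C_t\equiv0$, no such inverse is needed. In both cases,
$$\max_{\varepsilon\in\mathcal E}\Big(\|\Delta A_t(\varepsilon)\xi_t\|+\gamma_{t+1}\|\Delta C_{t+1}(\varepsilon)A_t\xi_t\|\Big)\to0\quad\text{in density.} \tag{a.9}$$

*Step 4: conclusion.* By (a.9), $\xi_{t+1}-A_t\xi_t\to0$ in density. Therefore $\xi_{t+j}-\Phi_{t+j,t}\xi_t\to0$ in density for each fixed $j$. Define the seminorms
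$$[x]_{t,k}=\sum_{s=t}^{t+k-1}\max_{\varepsilon\in\mathcal E}\Big(\|\Delta A_s(\varepsilon)\Phi_{s,t}x\|+\gamma_{s+1}\|\Delta C_{s+1}(\varepsilon)\Phi_{s+1,t}x\|\Big).$$
Using (a.9) again, $[\xi_t]_{t,k}\to0$ in density for each $k$.

These seminorms increase with $k$, and their kernels equal $\mathcal V_t$ for large $k$. So the event that $\|\Gamma_0x\|\le k[x]_{0,k}$ for all $x$ has probability tending to one as $k\to\infty$. Birkhoff's theorem now shows that $\Gamma_t\xi_t\to0$ in density.

Finally, $\Gamma_t\xi_t=\Theta_{t-1}\cdots\Theta_0v$, and $v$ was any coordinate vector. Lemma 2(i) gives $\kappa<0$. ◇
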